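# A short proof of the learnability of simple deterministic languages under any sample distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** Tajima and Kotani showed that simple deterministic languages are polynomial time learnable from random examples and membership queries when the number of target rules is given and the sample distribution satisfies a condition called continuous occurrence. Their proof rests on an earlier exact learning algorithm. In this paper, we give a short, self-contained proof which does not need the condition. The learner cuts the positive examples into prime pieces and reads a simple deterministic grammar off the pieces.

## 1 Introduction

Ishizaka [6] showed that simple deterministic languages are learnable from membership and extended equivalence queries, with hypotheses which need not be deterministic. Deterministic hypotheses were obtained in [9, 10] with the help of a representative sample, that is, a set of words which uses every target rule. Random examples supply such a sample if the least occurring probability $d$ of a rule is known. Tajima and Kotani [8, Theorem 5] removed the knowledge of $d$ under a condition on the distribution, by running the algorithm of [10] with smaller and smaller guesses for $d$. The later algorithm of [7] also assumes a special distribution. However, most of the work behind [8] lies in [10], which builds all candidate rules, selects a family of deterministic grammars from them, and compares these grammars by equivalence tests.

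In this paper, we prove the theorem of [8] directly and for every distribution. One lemma on unique factorization shows that the grammar read off a sample is both deterministic and small, and a union bound finishes the proof. We need no representative sample, no elimination of rules and no equivalence test.

Several ideas are borrowed, although no earlier result is assumed. Recovering the language of a nonterminal from a prefix and a shortest suffix is due to Ishizaka [6]. Our checking words adapt Angluin's consistency condition [1]. Unique factorization of prefix-free languages is classical, and Bastien et al. [2] used it to put a given simple grammar into prime normal form. Clark [4] used primes as nonterminals in learning substitutable languages. The union bound is Occam's razor [3]. Our contribution is to make the factorization work when languages can be compared only on polynomially many words.

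## 2 Preliminaries

Let $\sigma$ be the empty word. A *simple deterministic grammar* (SDG) is a context-free grammar $G=(N,\Sigma,P,S)$ whose rules have the form $A\to a\beta$ with $a\in\Sigma$, $\beta\in N^*$ and $|\beta|\le 2$, and which has at most one rule for each pair $(A,a)$. We write $L_G(\gamma)$ for the set of words derived from $\gamma\in N^*$, and call $L(G)=L_G(S)$ a *simple deterministic language* (SDL).

A *long SDG* may have $\beta$ of any length, and starts from a string $\alpha\in N^+$. It is converted to an SDG in polynomial time in the standard way. Take a nonterminal $\overline{\gamma}$ for each nonempty suffix $\gamma$ of $\alpha$ or of some $\beta$, and start from $\overline\alpha$. Give $\overline{A\gamma}$ the rule $\overline{A\gamma}\to a\,\overline{\beta}\,\overline{\gamma}$ for each $A\to a\beta$, omitting $\overline\sigma$. The leftmost derivations of the two grammars correspond step by step.

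A language is *prefix-free* if none of its words is a proper prefix of another. Products of prefix-free languages are prefix-free. For a language $X$ and words $u,g$, define the *quotients*

$$u^{-1}X=\{w\mid uw\in X\},$$
$$X/g=\{w\mid wg\in X,\text{ and } w'g\notin X\text{ for every proper prefix } w'\text{ of } w\}.$$

The language $X/g$ is always prefix-free.

**Lemma 1** Let $K$ be prefix-free and let $M$ be any language.

(a) If $u$ is a prefix of a word of $K$, then $u^{-1}(KM)=(u^{-1}K)M$. In particular, $u^{-1}(KM)=M$ for $u\in K$.

(b) If $g\in M$ and no proper suffix of $g$ is in $M$, then $(KM)/g=K$.

*Proof:* Part (a) holds because no proper prefix of $u$ is in $K$. For (b), every $w\in K$ satisfies $wg\in KM$. Conversely, if $wg=km$ with $k\in K$ and $m\in M$, then $|m|\ge|g|$, so $k$ is a prefix of $w$. Hence the prefix-minimal words $w$ with $wg\in KM$ are exactly the words of $K$. □

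The target is $L_t=L(G_t)$ for an SDG $G_t=(N_t,\Sigma,P_t,S_t)$. Put $R_x=x^{-1}L_t$. In an SDG, each letter determines the next step of a leftmost derivation. Therefore every $L_{G_t}(\gamma)$ is prefix-free, and $R_x=L_{G_t}(\gamma)$ whenever $S_t\overset{*}{\Rightarrow}x\gamma$ is a leftmost derivation with $\gamma\in N_t^*$.

A *membership query* asks whether a chosen word is in $L_t$. A *random example* is a word drawn independently from an unknown distribution $D$ on $\Sigma^*$, labelled by whether it is in $L_t$. A hypothesis $G_h$ is *PAC* [11] for $0<\varepsilon,\delta\le1$ if $D(L(G_h)\,\Delta\,L_t)\le\varepsilon$ holds with probability at least $1-\delta$.

## 3 The SDL learning algorithm for a given sample

Let a finite set of examples of length at most $\ell$ be given. Let $Q$ be the set of positive example words. Let $F$ be the set of contiguous subwords of all example words, including $\sigma$. If $Q=\emptyset$, we output a grammar without rules, so assume $Q\neq\emptyset$.

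A *segment* is a pair $(x,y)$ such that $xy$ is a prefix of a word of $Q$. For each prefix $z$ of a word of $Q$, fix a shortest word $g(z)$ in the nonempty set $R_z\cap F$. No proper suffix of $g(z)$ is in $R_z$, as Lemma 1(b) requires. The language of a segment is

$$[x,y]=R_x/g(xy).$$

Let $\mathcal K$ be the list of these prefix-free languages, and let $\mathcal K^j$ be the list of products of $j$ of them. If $xy\in Q$, then $R_{xy}=\{\sigma\}$ and $[x,y]=R_x$. Thus $\mathcal K$ contains $R_x$ for every prefix $x$ of a word of $Q$. In particular it contains $\{\sigma\}$, so $\mathcal K\subseteq\mathcal K^2\subseteq\mathcal K^4$. Membership in all these languages is decidable in polynomial time by membership queries.

The learner compares languages on a set $W$ of *checking words*. Write $X\approx Y$ if $X\cap W=Y\cap W$. The set $W$ is built as follows.

> Start with $W=F$. While some $X,Y\in\mathcal K^4$ with $X\approx Y$ disagree on a word of the product $FWF$, add all subwords of one such word to $W$.

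Each round splits an $\approx$-class of $\mathcal K^4$, so there are fewer than $(|Q|(\ell+1)^2)^4$ rounds. Each round adds the subwords of one word and raises the maximum length in $W$ by at most $2\ell$. Hence the loop takes polynomial time. The final $W$ is closed under subwords, so **products preserve $\approx$**. Together with the stopping condition, this closure also gives

$$X\approx Y\ \Longrightarrow\ u^{-1}X\approx u^{-1}Y\ \text{ and }\ X/g\approx Y/g\qquad(X,Y\in\mathcal K^4,\ u,g\in F).\tag{1}$$

Below, "taking a quotient" means applying (1) and simplifying by Lemma 1.

**Definition 2** A segment $(x,y)$ is a *block* if

$$y\in[x,y]\quad\text{and}\quad R_x\approx[x,y]\,R_{xy}.$$

A block $(x,y)$ is *prime* if $y\ne\sigma$ and there is no block $(x,u)$ with $u$ a nonempty proper prefix of $y$. Blocks $(x,y)$ and $(x',y')$ are *equivalent* if $[x,y]\approx[x',y']$. The class of $(x,y)$ is denoted by $\langle x,y\rangle$. □

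For a block, $y=\sigma$ holds iff $\sigma\in[x,y]$. So equivalent blocks are both empty or both nonempty.

**Lemma 3**

(a) Let $(x,y)$ be a segment. If $R_x\approx KM$ with $K,M\in\mathcal K^2$ and $y\in K$, then $(x,y)$ is a block and $[x,y]\approx K$.

(b) If $(x,uv)$ is a block, then so is $(xu,v)$, and $[xu,v]=u^{-1}[x,uv]$.

(c) If $(x,uv)$ and $(x,u)$ are blocks, then $[x,uv]\approx[x,u][xu,v]$.

*Proof:* (a) Taking the left quotient by $y$ gives $R_{xy}\approx M$, so $R_x\approx KR_{xy}$. Taking the right quotient by $g(xy)$ now gives $[x,y]\approx K$. Since $y\in W$, both conditions for a block follow.

(b) Put $g=g(xuv)$. Since $uv\in R_x/g$, no proper prefix $u'$ of $u$ satisfies $u'g\in R_x$. Hence $u^{-1}(R_x/g)=R_{xu}/g$. This is the stated equality, and it gives $v\in[xu,v]$. Taking the left quotient of $R_x\approx[x,uv]R_{xuv}$ by $u$ gives $R_{xu}\approx[xu,v]R_{xuv}$.

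(c) By (b), $R_x\approx[x,u]R_{xu}\approx[x,u][xu,v]R_{xuv}$. Apply (a) with $K=[x,u][xu,v]$. □

We factor a block by repeatedly cutting off its shortest nonempty initial block. The result is a string of classes of prime blocks:

$$\varphi(x,\sigma)=\sigma,\qquad \varphi(x,uv)=\langle x,u\rangle\,\varphi(xu,v)\quad\text{where $(x,u)$ is prime.}$$

This is well defined by Lemma 3(b), and $|\varphi(x,y)|\le|y|$.

**Lemma 4 (unique factorization)** If $(x,y)$ and $(x',y')$ are equivalent blocks, then $\varphi(x,y)=\varphi(x',y')$.

*Proof:* We first show that every cut of one block transfers to the other.

> If $y=uv$ and $(x,u)$ is a block, then $y'=u'v'$, where $(x',u')$ and $(x'u',v')$ are blocks equivalent to $(x,u)$ and $(xu,v)$, respectively.

By Lemma 3(c), $[x',y']\approx[x,u][xu,v]$. Since $y'\in[x',y']\cap W$, we can write $y'=u'v'$ with $u'\in[x,u]$. Moreover,

$$R_{x'}\approx[x,u]\,\bigl([xu,v]R_{x'y'}\bigr).$$

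By Lemma 3(a), $(x',u')$ is a block equivalent to $(x,u)$. By Lemma 3(b), $(x'u',v')$ is a block, and taking the left quotient by $u'$ gives $[x'u',v']=u'^{-1}[x',y']\approx[xu,v]$. This proves the transfer.

A cut into two nonempty parts transfers to a cut into two nonempty parts. Hence a block equivalent to a prime block is prime. The lemma now follows by induction on $|y|$. If $y=\sigma$, then $y'=\sigma$. Otherwise, transfer the cut after the first prime of $(x,y)$. The two first parts are equivalent primes, and the induction hypothesis applies to the two remainders. □

The learner outputs the following grammar $G$.

1. The nonterminals are the classes of prime blocks.
2. Each prime block $(x,au)$ with $a\in\Sigma$ gives the rule $\langle x,au\rangle\to a\,\varphi(xa,u)$.
3. The start string is $\alpha=\varphi(\sigma,w)$ for $w\in Q$.

For every $w\in Q$, the segment $(\sigma,w)$ is a block with $[\sigma,w]=L_t$. So $\alpha$ does not depend on $w$, by Lemma 4. We call the whole construction *Fit*.

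**Theorem 5** Fit runs in polynomial time. Its output $G$ is a long SDG which has at most $|P_t|$ rules and classifies every given example correctly.

*Proof:* Once $W$ is built, the blocks, their classes and their factorizations are found by polynomially many comparisons on $W$.

*Determinism.* Let $(x,au)$ and $(x',au')$ be equivalent primes. Lemma 3(b) and the left quotient by $a$ give $[xa,u]\approx[x'a,u']$. By Lemma 4, the two primes give the same rule.

*Size.* Let $(x,au)$ be prime, and let $w\in Q$ begin with $xau$. The leftmost derivation of $w$ in $G_t$ has the form

$$S_t\overset{*}{\Rightarrow}xA\gamma\Rightarrow xa\beta\gamma\overset{*}{\Rightarrow}xay\gamma\overset{*}{\Rightarrow}w,\qquad ay\in L_{G_t}(A).$$

Then $R_x=L_{G_t}(A)R_{xay}$. By Lemma 1(b), $[x,ay]=L_{G_t}(A)$, so $(x,ay)$ is a block. Both $xau$ and $xay$ are prefixes of $w$, and $(x,au)$ is prime, so $\langle x,au\rangle$ is the first symbol of $\varphi(x,ay)$. By Lemma 4, this symbol depends only on $A$. Thus the target rule $A\to a\beta$ determines the pair $(\langle x,au\rangle,a)$, and hence the rule of $G$. So $G$ has at most $|P_t|$ rules.

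*Positive examples.* Every block satisfies $\varphi(x,y)\overset{*}{\Rightarrow}y$, by induction on $|y|$. This is clear for $y=\sigma$. For $y=auv$ with $(x,au)$ prime,

$$\varphi(x,y)\Rightarrow a\,\varphi(xa,u)\,\varphi(xau,v)\overset{*}{\Rightarrow}auv.$$

In particular, $\alpha$ derives every word of $Q$.

*Negative examples.* We show by induction on $|w|$ that, for every block $(x,y)$ and every $w\in W$,

$$\varphi(x,y)\overset{*}{\Rightarrow}w\quad\text{implies}\quad w\in[x,y].$$

This is clear for $y=\sigma$. Otherwise, let $y=uv$ with $(x,u)$ prime. A leftmost derivation of $w$ begins with the rule of some prime $(x',au')$ equivalent to $(x,u)$. So $w=aw_1w_2$, where $\varphi(x'a,u')\overset{*}{\Rightarrow}w_1$ and $\varphi(xu,v)\overset{*}{\Rightarrow}w_2$. All subwords of $w$ are in $W$. By induction, $w_1\in[x'a,u']$ and $w_2\in[xu,v]$. Lemma 3(b) gives $aw_1\in[x',au']$, hence $aw_1\in[x,u]$. Lemma 3(c) now gives $w\in[x,y]$.

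Applying this to $\alpha$ yields $L(G)\cap W\subseteq L_t$. Every negative example is in $W$, so $G$ generates none of them. □

## 4 A setting without any restriction on the distribution

The occurring probability of a target rule is the probability that a random example is positive and its derivation uses the rule. The continuous occurrence condition of [8] requires that, for each occurring probability $q$ other than the least, another one lies strictly between $q/2$ and $q$. The learner in Fig. 1 has the same inputs, oracles and type of output as the learner of [8], but it does not rely on this condition.

```
Learn
INPUT  : ε, δ, p = |P_t|;
OUTPUT : an SDG G_h;
begin
    draw m1 = ⌈(2/ε) ln(2/δ)⌉ examples;
    ℓ := the greatest length among them;
    H := (p + |Σ| + 1)^((p+1)(ℓ+1));
    draw m2 = ⌈(2/ε) ln(2H/δ)⌉ new examples;
    run Fit on the new examples of length at most ℓ;
    convert the result to an SDG G_h and output it;
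end.
```

Figure 1: The learner for an arbitrary distribution

**Theorem 6** Under every distribution $D$, and in particular under every continuous occurrence distribution, SDLs are learnable from membership queries, random examples, $\varepsilon$, $\delta$ and $|P_t|$. The hypothesis is an SDG and is PAC. The running time is polynomial in $|P_t|$, $|\Sigma|$, $1/\varepsilon$, $\log(1/\delta)$ and the length of the longest example drawn.

*Proof:* The time bound follows from Theorem 5, since $m_1$ and $m_2$ are polynomial in these parameters. We bound the errors on long and short words separately.

Let $k\ge0$ be the least integer with $D(|w|>k)\le\varepsilon/2$. Then $D(|w|\ge k)>\varepsilon/2$, so $\ell<k$ has probability at most $(1-\varepsilon/2)^{m_1}\le\delta/2$. Outside this event, the words longer than $\ell$ have total weight at most $\varepsilon/2$.

Now fix $\ell$. If there is a positive example, Fit returns a grammar with at most $p$ rules. It has at most $p$ nonterminals, since each of them has a rule. Its start string and right-hand sides have length at most $\ell$. It can therefore be written in a table of $p+1$ rows and $\ell+1$ columns, where each cell holds a terminal, one of $p$ nonterminals, or a blank. Let the blank table stand for the empty language. Then $L(G_h)$ belongs to a family of at most $H$ languages which is fixed before the new examples are drawn.

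Call a language of this family *bad* if its errors on words of length at most $\ell$ have weight greater than $\varepsilon/2$. The probability that some bad language agrees with all examples passed to Fit is at most $H(1-\varepsilon/2)^{m_2}\le\delta/2$. By Theorem 5, $L(G_h)$ agrees with all of them. Hence, with probability at least $1-\delta$, its total error is at most $\varepsilon/2+\varepsilon/2=\varepsilon$. □

## 5 Conclusions

We have derived the learnability theorem of [8] from unique factorization of the blocks of a sample. The learner never needs to see every target rule. For this reason the continuous occurrence condition can be dropped, and the least occurring probability appears neither in the input nor in the time bound. The exact prime decompositions of [2, 5] start from a given grammar or automaton. For learning, decompositions which are valid on the checking words are enough.

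## References

[1] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[2] C. Bastien, J. Czyzowicz, W. Fraczak and W. Rytter. Prime normal form and equivalence of simple grammars. *Proc. CIAA 2005*, LNCS 3845.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24:377–380, 1987.

[4] A. Clark. Learning trees from strings: a strong learning algorithm for some context-free grammars. *Journal of Machine Learning Research*, 14:3537–3559, 2013.

[5] J. Czyzowicz, W. Fraczak, A. Pelc and W. Rytter. Prime decompositions of regular prefix codes. *Proc. CIAA 2002*, LNCS 2608.

[6] H. Ishizaka. Polynomial time learnability of simple deterministic languages. *Machine Learning*, 5:151–164, 1990.

[7] Y. Tajima and G. Kikui. An example distribution for probabilistic query learning of simple deterministic languages. *Proc. ICGI 2014*, PMLR 34:182–192, 2014.

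[8] Y. Tajima and Y. Kotani. A restricted sample distribution of simple deterministic languages and its learnability. *IPSJ SIG Technical Report*, 2005-MPS-55(11), 2005.

[9] Y. Tajima, E. Tomita and M. Wakatsuki. Polynomial time learnability of simple deterministic languages from MAT and a representative sample. *IEICE Transactions on Information and Systems*, E83-D(4):757–765, 2000.

[10] Y. Tajima, E. Tomita, M. Wakatsuki and M. Terada. Polynomial time learning of simple deterministic languages via queries and a representative sample. *Theoretical Computer Science*, 329:203–221, 2004.

[11] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27:1134–1142, 1984.
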